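# Multi-sample maximum-type tests under covariance heterogeneity: sharp conditions on the dimension and the number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two unscreened bootstrap tests of Wu and Hu (2024) for the equality of $K$ mean vectors in $\mathbb R^p$. The covariance matrices are arbitrary, every group has at least $n$ observations, and the standardized coordinates have bounded moments of order $r\ge4$. We prove that the studentized test has asymptotically exact size if $\log^3K=o(n)$ and $p\log^{r/2}K=o(n^{r/2-1})$. It therefore tolerates exponentially many heavy-tailed groups. For the non-studentized test the corresponding condition is $pK/\log^{r/2}K=o(n^{r/2-1})$. For levels $\alpha\le0.3$ and a moment bound that is not too small, these conditions are also necessary for the size to converge uniformly over this class of models.

**Keywords** Multi-sample hypothesis · Many groups · Parametric bootstrap · Maximum-type statistics · Self-normalization

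## 1 Introduction

In multi-site studies and large screening experiments, the number of populations under comparison can far exceed the number of observations in each. Their variances usually differ, and the measurements need not have light tails.

For $i=1,\dots,K$, with $K\ge2$, let $X_{i1},\dots,X_{in_i}$ be i.i.d. vectors in $\mathbb R^p$ with mean $\mu_i$ and covariance matrix $\Sigma_i$. The samples are independent, and $n_i\ge n$ for every $i$. We consider

$$H_0:\mu_1=\dots=\mu_K\quad\text{versus}\quad H_1:\mu_i\ne\mu_j\ \text{for some } i\ne j. \tag{1}$$

Chang et al. (2017) treated $K=2$ by a Gaussian bootstrap of the largest coordinate difference. Wu and Hu (2024) extended the method to a fixed number of groups, with and without studentization. Put $N=\sum_in_i$. Their Theorem 1 states that both tests have asymptotic size $\alpha$ under $r\ge4$ moments if $p=O(n^{r/2-1}N^{-\delta})$ for some $\delta>0$. It has a second part for exponential-type tails. Lin et al. (2023) obtained fast rates for a related multi-sample test under variance decay.

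The Gaussian approximation behind these tests is due to Chernozhukov et al. (2013). For unrestricted covariance it was improved by Chernozhukov et al. (2022), Lopes and Masini (2026) and Chernozhukov et al. (2026). Theorem 2 of the last paper is sharp in terms of the $r$th moment of the largest coordinate. When the groups are stacked, that moment can be of order $pK$, and the bound then needs $pK$ to be smaller than $n^{r/2-1}$. Kock and Preinerstorfer (2024) showed that the exponent $r/2-1$ is critical for a single ordinary sum.

Self-normalized sums permit larger dimensions under further assumptions. Chernozhukov and Chetverikov (2026) and Wu et al. (2026) prove relative-error approximations under a correlation gap or a moment condition on the largest coordinate, and the latter paper covers two-sample Welch statistics. Das (2026) assumes spectral bounds and reviews the known barriers under unrestricted covariance. None of these assumptions is available in (1). Even for $p=1$, two contrasts that share a group of large variance are almost perfectly correlated.

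In this paper we leave the two tests unchanged and find their exact range of uniform validity under $r\ge4$ moments. For the studentized test, $K$ enters only through $\log K$, although $p$ must remain polynomial in $n$. For example, with $r=8$ and $p=n^2$, the stacking bound requires $K=o(n)$, whereas our result requires $\log K=o(n^{1/4})$.

The proof rests on two observations. First, at most two groups can belong to every rejected pair. This turns a relative approximation for each group into an approximation for the whole statistic, with no factor $K$. Second, a Welch statistic is a projection of two one-sample statistics on a random direction. A count of the pairs of groups with comparable variances shows that these directions can be replaced by deterministic ones, even though the sample variances are not uniformly consistent.

Section 2 recalls the tests, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

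**Notation.** We write $|\cdot|_\infty$ for the maximum norm, and $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Inequalities between vectors are coordinatewise. The variance of $X_{ikl}$ is $\sigma_{il}^2>0$, and $\hat\sigma_{il}^2=n_i^{-1}\sum_k(X_{ikl}-\bar X_{il})^2$. Probability given the data is $P^*$. Limits are taken as $n\to\infty$, and $p$, $K$, the $n_i$ and all distributions may depend on $n$.

## 2 Methodology

Let $e_{ik}$ be independent standard normal variables, independent of the data, and put

$$\bar X_i^*=n_i^{-1}\sum_{k=1}^{n_i}e_{ik}(X_{ik}-\bar X_i).$$

Given the data, $\bar X_i^*\sim N(0,\hat\Sigma_i/n_i)$, where $\hat\Sigma_i$ is the sample covariance matrix. These vectors thus generate the parametric bootstrap of Wu and Hu (2024).

### 2.1 Non-studentized test procedure

The statistic is

$$T_{ns}=\max_{l\le p,\ i<j}\Big(\frac{n_in_j}{n_i+n_j}\Big)^{1/2}|\bar X_{il}-\bar X_{jl}|.$$

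Its bootstrap version $W_{ns}$ has $\bar X_i^*$ in place of $\bar X_i$.

### 2.2 Studentized test procedure

The statistic is

$$T_s=\max_{l\le p,\ i<j}\frac{|\bar X_{il}-\bar X_{jl}|}{(\hat\sigma_{il}^2/n_i+\hat\sigma_{jl}^2/n_j)^{1/2}}.$$

Its bootstrap version $W_s$ has $\bar X_i^*$ in the numerators and the same denominators. A ratio with zero denominator is set to zero.

For $\nu\in\{ns,s\}$, the test rejects $H_0$ when $T_\nu>c_{\nu,\alpha}$, where

$$c_{\nu,\alpha}=\inf\{x:P^*(W_\nu\ge x)\le\alpha\}.$$

## 3 Theoretical properties

Our only distributional assumption is the following.

**(A.1)** For fixed $r\ge4$ and $C_1<\infty$, $\ \max_{i,l}\{E|X_{i1l}-\mu_{il}|^r\}^{1/r}/\sigma_{il}\le C_1$.

Condition (A.1) of Wu and Hu (2024) is stated without centering and implies this one with the constant doubled. The growth conditions are

$$(\mathrm C_s)\qquad \log^3K=o(n)\quad\text{and}\quad p\,\log^{r/2}K=o(n^{r/2-1}),$$

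$$(\mathrm C_{ns})\qquad \frac{pK}{\log^{r/2}K}=o(n^{r/2-1}).$$

Put $s_{il}=\sigma_{il}/\sqrt{n_i}$. For $z=(z_1,\dots,z_K)$ with $z_i\in\mathbb R^p$, define

$$M_{ns}(z)=\max_{l,\,i<j}\Big(\frac{n_in_j}{n_i+n_j}\Big)^{1/2}|s_{il}z_{il}-s_{jl}z_{jl}|,\qquad M_s(z)=\max_{l,\,i<j}\frac{|s_{il}z_{il}-s_{jl}z_{jl}|}{(s_{il}^2+s_{jl}^2)^{1/2}}.$$

Let $Z_i\sim N(0,R_i)$ be independent, where $R_i$ is the correlation matrix of group $i$. Let $F_\nu$ be the distribution function of $M_\nu(Z)$. It is continuous.

**Proposition 1** *Let $\nu\in\{ns,s\}$, and assume $H_0$, (A.1) and $(\mathrm C_\nu)$. Then*

$$\sup_x|P(T_\nu\le x)-F_\nu(x)|\to0,\qquad \sup_x|P^*(W_\nu\le x)-F_\nu(x)|\xrightarrow{P}0.$$

**Theorem 1** *Let $\nu\in\{ns,s\}$ and $0<\alpha<1$. Under (A.1) and $(\mathrm C_\nu)$,*

$$P_{H_0}(T_\nu>c_{\nu,\alpha})\to\alpha.$$

*The convergence is uniform over all sample sizes $n_i\ge n$ and all null distributions satisfying (A.1).*

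**Theorem 2** *Let $\nu\in\{ns,s\}$, $0<\alpha\le0.3$ and $C_1\ge1+(E|G|^r)^{1/r}$, where $G\sim N(0,1)$. Suppose that $p$ and $K$ do not satisfy $(\mathrm C_\nu)$. Then, along a subsequence, there are null distributions satisfying (A.1), with a common sample size of at least $n$, for which $P_{H_0}(T_\nu>c_{\nu,\alpha})$ stays bounded away from $\alpha$.*

For such $\alpha$ and $C_1$, condition $(\mathrm C_\nu)$ is therefore necessary and sufficient for the uniform convergence in Theorem 1.

**Remark 1** For bounded $K$, both conditions reduce to $p=o(n^{r/2-1})$. Theorem 1 thus contains case (i) of Theorem 1 of Wu and Hu (2024), without the factor $N^{-\delta}$. The sample sizes may be arbitrarily unbalanced.

**Remark 2** The critical value does not change when the groups are shifted. Under (A.1) and $(\mathrm C_s)$, and for any mean vectors, the intervals

$$\bar X_{il}-\bar X_{jl}\pm c_{s,\alpha}(\hat\sigma_{il}^2/n_i+\hat\sigma_{jl}^2/n_j)^{1/2}$$

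therefore cover all the differences $\mu_{il}-\mu_{jl}$ with probability tending to $1-\alpha$.

## 4 Conclusion and discussion

Under polynomial moments, studentization does not enlarge the worst-case range of $p$, but it enlarges the range of $K$ from polynomial to exponential. The proof of Theorem 2 identifies the three obstructions. Skewness makes the studentized test liberal when $\log^3K$ is of order $n$. Observations of size $(n/\log K)^{1/2}$ make it conservative once they occur in a typical group. The non-studentized test is already affected by one observation of size $(n\log K)^{1/2}$ anywhere in the data.

The results are asymptotic, and we give neither rates of convergence nor a numerical study. We do not treat $r<4$, the screening-based tests, or superpolynomial $p$ under exponential-type tails.

## A. Appendix

It suffices to consider an arbitrary sequence of null models with common mean zero. Constants $c,C$ depend only on $r$ and $C_1$, unless they carry subscripts. Put

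$$\rho=n^{1-r/2},\qquad \bar y=3\{\log(npK)\}^{1/2}.$$

Until Section A.3 we assume $(\mathrm C_s)$ or $(\mathrm C_{ns})$. Either gives $\bar y=o(n^{1/6})$ and, for large $n$, $4p\le n^r$. We often use

$$\bar\Phi(y)\asymp\frac{e^{-y^2/2}}{1+y}\quad(y\ge0),\qquad \bar\Phi(a-h)\le e^{h(1+a_+)}\bar\Phi(a)\quad(a\in\mathbb R,\ h\ge0). \tag{2}$$

We begin with seven lemmas. The first uses the pivotal-element formula of Russo (1981). A related randomized replacement scheme appears in Deng and Zhang (2020).

**Lemma 1** *For each $i<j$, declare a measurable set of pairs $(z_i,z_j)$ to be in conflict. Given $(z_j)_{j\ne i}$, let $B_i$ be the set of $z_i$ in conflict with at least one of them. Suppose that probability measures $P_i,Q_i$ satisfy*

$$|P_i(B_i)-Q_i(B_i)|\le\delta\{Q_i(B_i)+1/K\}$$

*for all $i$ and all such sets, where $\delta\le1/2$. Then the probabilities of no conflict under $\bigotimes P_i$ and $\bigotimes Q_i$ differ by at most $6\delta$.*

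*Proof* Put $P_i^u=(1-u)Q_i+uP_i$ and $P^u=\bigotimes P_i^u$, and let $g(u)=P^u(\text{no conflict})$. Let $\mathcal A_i$ be the event that there is no conflict among the indices other than $i$. Then

$$g'(u)=-\sum_iE^u\big[\mathbf 1_{\mathcal A_i}(P_i-Q_i)(B_i)\big].$$

The hypothesis gives $Q_i(B_i)+1/K\le2\{P_i^u(B_i)+1/K\}$. Hence

$$|g'(u)|\le2\delta\Big\{1+\sum_iP^u(\mathcal A_i,\ z_i\in B_i)\Big\}.$$

The $i$th event says that there is a conflict and that every conflict involves $i$. At most two of these events occur together, so $|g'|\le6\delta$. □

For $Z\sim N(0,R)$, with $R$ any $d\times d$ correlation matrix, write $q(a)=P(Z\not\le a)$. The next lemma is a form of the argument of Nazarov (2003).

**Lemma 2** *If $\kappa\ge1$ and $\bar\Phi(b_l)\le\kappa\bar\Phi(a_l)$ for all $l$, then $q(b)\le\kappa q(a)$.*

*Proof* We may assume that $b\le a$ and, by approximation, that $R$ is nonsingular. Let

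$$\mathcal N_l=\{Z_l>a_l,\ \ Z_{l'}-a_{l'}\le R_{ll'}(Z_l-a_l)\text{ for all }l'\ne l\}.$$

Regression on $Z_l$ gives $-\partial_lq(a)=P(\mathcal N_l)\varphi(a_l)/\bar\Phi(a_l)$. On $\mathcal N_l$, the vector $Z-a$ has its unique largest coordinate at $l$. Hence $\sum_lP(\mathcal N_l)\le q(a)$. Move from $a$ to $b$ in unit time so that every $\log\bar\Phi(a_l)$ changes linearly. Along this path the derivative of $\log q$ is at most $\log\kappa$. □

Relative approximations over rectangles, of the kind in the next lemma, are studied by Chernozhukov and Chetverikov (2026). We prove the version we need, using the smooth maximum of Chernozhukov et al. (2013) and a logistic cutoff as in Chernozhukov et al. (2026).

**Lemma 3** *Let $m\to\infty$, $d\le m^r$ and $y_m=o(m^{1/6})$. Let $Y$ be the sum of $m$ independent copies of $\eta\in\mathbb R^d$, where for all $l,l'$*

$$|mE\eta_l|\le Cm^{-1/4},\quad |mE\eta_l\eta_{l'}-R_{ll'}|\le Cm^{-1/2},\quad E\big[(1+m^2\eta_l^4)e^{m^{1/5}|\eta|_\infty}\big]\le C. \tag{3}$$

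*Then $P(Y\not\le a)/q(a)\to1$ uniformly over $a\in\mathbb R^d$ with $\min_la_l\le y_m$.*

*Proof* The vector $g\sim N(0,R/m)$ also satisfies (3). Let $\Xi$ be a sum of at most $m$ independent vectors, each distributed as $\eta$ or $g$. Taylor expansion with a third-order remainder gives

$$Ee^{v'\Xi}\le Ce^{v'Rv/2}\qquad\text{if }\sum_l|v_l|\le m^{1/6}. \tag{4}$$

Put $a_*=(\min_la_l)_+$ and $A=a_*+\log m$, so that $q(a)\ge\bar\Phi(a_*)$. By (4), lowering every $a_l>2A$ to $2A$ changes both probabilities by at most $Cde^{-2A^2}=o(\bar\Phi(a_*))$. We therefore assume $a_l\le2A$.

*Smoothing.* Fix a small $\varepsilon>0$, and put $\lambda=A/\varepsilon$, $\beta=\lambda\log m$ and $h=\sqrt\varepsilon/A$. For $u\in\{-h,0,h\}$ define

$$\Psi(y)=\beta^{-1}\log\sum_le^{\beta(y_l-a_l)},\qquad \psi(z)=\frac1{1+e^{-z}},\qquad f_u(y)=\psi\big(\lambda\{\Psi(y)+u\}\big).$$

Then $0\le\Psi(y)-\max_l(y_l-a_l)\le C/\lambda$.

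Write $f=f_u$ and $\pi_l=\partial_l\Psi$. The $k$th derivative of $\Psi$ in direction $v$ is $\beta^{k-1}$ times the $k$th cumulant of $(v_l)$ under the probability weights $(\pi_l)$. Also $|\psi^{(k)}|\le C\psi$ for $k\le4$. Hence, for $1\le k\le4$, the absolute partial derivatives of $f$ of order $k$ sum to at most $C\beta^kf$, and

$$|D^kf[v,\dots,v]|\le C\beta^kf\sum_l\pi_l|v_l|^k.$$

A shift of the argument by $v$ changes $f$ and $f\pi_l$ by a factor of at most $e^{3\beta|v|_\infty}$.

*One replacement.* Let $\Xi$ have $m-1$ terms and be independent of $\eta$ and $g$. Taylor's formula and (3) give

$$|Ef(\Xi+\eta)-Ef(\Xi+g)|\le\frac Cm\Big(\frac\beta{m^{1/4}}+\frac{\beta^2}{m^{1/2}}+\frac{\beta^4}m\Big)Ef(\Xi)+\big|ED^3f(\Xi)[\eta,\eta,\eta]\big|.$$

The bracket tends to zero. If $A\le m^{1/7}$, the last term is at most $C\beta^3m^{-3/2}Ef(\Xi)=o(1/m)Ef(\Xi)$.

Suppose that $A>m^{1/7}$. Second and third cumulants depend only on differences, so

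$$|D^3f[v,v,v]|\le Cf\Big\{\lambda^3\sum_l\pi_l|v_l|^3+\beta^3\sum_{l,l',l''}\pi_l\pi_{l'}\pi_{l''}|v_l-v_{l'}|(v_l^2+v_{l'}^2+v_{l''}^2)\Big\}.$$

By the Cauchy–Schwarz inequality and (3), the third-order term is at most

$$Cm^{-3/2}E\Big[f(\Xi)\Big\{\lambda^3+\beta^3\sum_{l,l'}\pi_l(\Xi)\pi_{l'}(\Xi)\big(\sqrt{1-R_{ll'}}+m^{-1/4}\big)\Big\}\Big].$$

The term $\lambda^3$ and the pairs with $1-R_{ll'}\le\log^{-6}m$ contribute at most $C\lambda^3m^{-3/2}Ef(\Xi)=o(1/m)Ef(\Xi)$.

For the other pairs, note that now $a_l\ge a_*\ge m^{1/7}/2$ for all $l$. We have $f\le e^{a_*(\Psi+u)}$ and $\pi_l\le e^{a_*(y_l-a_*-\Psi)/2}$. By (4),

$$E[(f\pi_l\pi_{l'})(\Xi)]\le C\exp\{-a_*^2/2-a_*^2(1-R_{ll'})/4\}.$$

This is $\bar\Phi(a_*)$ times a quantity smaller than every power of $m$.

Finally, $Ef(\Xi)\le CEf(\Xi+g)$ by the shift bound. In both cases, one replacement therefore changes $Ef+\bar\Phi(a_*)$ by a factor $1+o(1/m)$. After $m$ replacements,

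$$Ef_u(Y)=\{1+o(1)\}Ef_u(Z)+o(q(a)).$$

*Removing the smoothing.* If $\Gamma$ is an independent standard logistic variable, then $Ef_u(Z)=P(\Psi(Z)+u+\Gamma/\lambda>0)$. Lemma 2 and (2) give

$$\psi(\lambda h)\,e^{-CAh}q(a)\le Ef_u(Z)\le q(a)\,Ee^{3A\{h+(C+|\Gamma|)/\lambda\}}.$$

Since $\lambda h=\varepsilon^{-1/2}$, it follows that $Ef_u(Y)=q(a)\{1+O(\sqrt\varepsilon)+o(1)\}$. Pointwise,

$$f_{-h}(y)-Ce^{-\lambda h}f_0(y)\le\mathbf 1\{y\not\le a\}\le f_h(y)/\psi(\lambda h).$$

Take expectations, let $m\to\infty$, and then let $\varepsilon\to0$. □

Now fix a group $i$ and a coordinate $l$, and omit them from the notation. Put $m=n_i$, $\xi_k=X_{ikl}/(\sigma_{il}\sqrt m)$ and $J=\{k:|\xi_k|>m^{-1/4}\}$. Define

$$S=\sum_k\xi_k,\quad V=\sum_k\xi_k^2,\quad t=\frac S{\sqrt V},\quad Y=\sum_{k\notin J}\xi_k,\quad U=\sum_{k\notin J}\xi_k^2,\quad B=\sum_{k\in J}|\xi_k|.$$

With $\Lambda=|U-1|^{1/2}+B$, we have

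$$|S-Y|\le B\le\Lambda,\qquad |V-1|\le\Lambda^2. \tag{5}$$

Let $S^*$ and $Y^*$ be the sums $S$ and $Y$ with $e_k\xi_k$ in place of $\xi_k$ and the same $J$. Put $t^*=S^*/\sqrt V$ and $\tilde S^*=S^*-\bar eS$, where $\bar e=m^{-1}\sum_ke_k$. Then $\bar X_{il}=s_{il}S_{il}$ and $\bar X_{il}^*=s_{il}\tilde S_{il}^*$.

Since $E\xi_k^4\le Cm^{-2}$, Hölder's inequality verifies (3) in each of the following cases:

- the vector $(\pm Y_{il})_{l\le p}$, compared with $(\pm Z_{il})_{l\le p}$;
- two versions of $(\pm Y^*_{il})_{l\le p}$ with independent multipliers, compared with two independent copies of that Gaussian vector;
- the scalar $\pm Y$ after deleting a fixed set of at most $\bar y^2$ observations.

The next proof deletes large observations from a self-normalized sum, a device used by Jing et al. (2003) and Wu et al. (2026).

**Lemma 4** *(i) We have*

$$Ee^{\sqrt m|U-1|}\le C,\qquad E(1+|Y|+U)^{2r}\le C,\qquad E[B^r(1+|Y|+U)^{2r}]\le C\rho.$$

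*(ii) Let $\Theta$ be either $\max(|t|,|Y|)$ or $|t^*|$, and fix $\varepsilon>0$. For large $n$, all $0\le y\le\bar y$ and all $w\ge\varepsilon/\bar y$,*

$$P(\Theta\ge y)\le C\bar\Phi(y),\qquad P(\Theta\ge y,\ \Lambda>w)\le C\bar\Phi(y)\rho w^{-r}.$$

*Proof* Put $\varpi=P(|\xi_1|>m^{-1/4})$. Then $m\varpi\le C$ and $mE|\xi_1|^r\le C\rho$.

Fix a set $J_0$ of $k$ indices, and let $Y',U'$ be the truncated sums over the other observations. They are independent of the observations in $J_0$, and equal $Y,U$ on $\{J=J_0\}$. For $0\le z\le\bar y$ and all choices of signs,

$$E\exp\{\pm zY'\pm\sqrt m(U'-1)\}\le\exp\{z^2/2+C(1+z)+k\}. \tag{6}$$

To see this, let $\eta$ be one truncated summand and $\zeta=\pm z\eta\pm\sqrt m\,\eta^2$. Then $|\zeta|\le2$, $mE\zeta^2\le z^2+C(1+z)$ and $mE|\zeta|^3\le C$. Also $m|E\eta|\le Cm^{-1/4}$ and $|(m-k)E\eta^2-1|\le Cm^{-1/2}+k/m$. Expanding $Ee^\zeta$ proves (6).

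The first two bounds in (i) follow from (6) with $k=0$ and $z=1$. Splitting according to $J$ bounds the third expectation by

$$C\sum_{k\ge1}\binom mke^kk^r\varpi^{k-1}E|\xi_1|^r\le C\rho.$$

For (ii), first let $\Theta=\max(|t|,|Y|)$. The Cauchy–Schwarz inequality gives $t^2\le Y^2/U+|J|$. Put $z=(y^2-k)_+^{1/2}$, so that $\bar\Phi(z)\le Ce^k\bar\Phi(y)$. On $\{J=J_0\}$, the event $\Theta\ge y$ implies

$$\mathcal E=\{|Y'|\ge z(1-|U'-1|)\}.$$

On $\mathcal E\cap\{|U'-1|>u\}$ we have $z|Y'|+\sqrt m|U'-1|\ge z^2+u\sqrt m/2$. If $u$ is at least a fixed positive multiple of $\bar y^{-2}$, then $u\sqrt m/\bar y\to\infty$, and (6) yields

$$P(\mathcal E,\ |U'-1|>u)\le Ce^{2k}\bar\Phi(y)e^{-u\sqrt m/4}. \tag{7}$$

Moreover, $P(\mathcal E)\le Ce^{2k}\bar\Phi(y)$. This is immediate if $z=0$. Otherwise $k\le\bar y^2$, and it follows from Lemma 3 for $\pm Y'$, together with (2) and (7) at $u=\bar y^{-2}$. Summing over $J_0$ with weights $\varpi^k$ gives the first bound in (ii).

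If $\Lambda>w$, then either $|U-1|>w^2/4$, or some observation in $J$ exceeds $w/(2|J|)$ in absolute value. Hence

$$P(\Theta\ge y,\Lambda>w)\le C\bar\Phi(y)\sum_k\binom mke^{2k}\Big\{\varpi^ke^{-w^2\sqrt m/16}+k\varpi^{k-1}(2k/w)^rE|\xi_1|^r\Big\}.$$

For large $n$ we have $w^2\sqrt m\ge n^{1/6}$, so the exponential in braces is at most $\rho w^{-r}$. The second bound follows.

Given the data, $t^*$ is standard normal or zero. Its bounds therefore follow from the case $y=0$ just proved. □

Write $u_\vartheta=(\cos\vartheta,\sin\vartheta)$. Put $\omega(z)=e^{-1/(8z^2)}$ for $0<z\le1$ and $\omega(z)=z$ for $z>1$. Below, "between" includes the endpoints.

**Lemma 5** *Let $a,\vartheta\in\mathbb R$, $\delta>0$ and $0<h\le1/(2+2|a|)$. Let $\mathcal W$ be the set of $\tau\in\mathbb R^2$ such that $|\tau\cdot u_\vartheta-a|\ge h$ and $a$ lies between $\tau\cdot u_\vartheta$ and $\tau\cdot u_{\vartheta'}$ for some $|\vartheta'-\vartheta|\le\delta$. Then $\mathcal W$ is contained in a set whose indicator is a nondecreasing function of $(|\tau_1|,|\tau_2|)$ and whose standard Gaussian measure is at most $C\bar\Phi(|a|)\omega(\delta/h)$.*

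*Proof* By symmetry let $a\ge0$. It suffices to cover $\mathcal W$ by a union of half-planes with the stated measure. Adding the reflections in the coordinate axes then gives monotonicity, at the cost of a factor four.

If $\delta>h$, use the half-planes $\{\tau\cdot u_{\vartheta'}\ge a\}$ with $|\vartheta'-\vartheta|\le\delta$. A point of their union lies in one of the two extreme half-planes, or has norm at least $a$ and argument within $\delta$ of $\vartheta$. The measure is at most $2\bar\Phi(a)+\delta e^{-a^2/2}\le C\bar\Phi(a)\delta/h$.

If $\delta\le h$, let $\tau_\parallel,\tau_\perp$ be the components of $\tau$ along and across $u_\vartheta$, and put $v=h/(2\delta)$. Since $(a+h)\delta^2\le h$, every $\tau\in\mathcal W$ satisfies $|\tau_\perp|\ge v$ and $|\tau_\parallel|+\delta|\tau_\perp|\ge a$. As $v\ge1/2\ge a\delta$, it follows that

$$a|\tau_\parallel|+v|\tau_\perp|\ge a^2+v^2-ah/2.$$

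This set is a union of four half-planes whose squared distance from the origin is at least $a^2+v^2-1/2$. By (2), its measure is at most $C\bar\Phi(a)e^{-v^2/2}$. □

**Lemma 6** *Let $G_1,\dots,G_K$ be independent standard normal variables, let $s_i>0$, and put $\kappa_{ij}=\min(s_i/s_j,s_j/s_i)$. If*

$$P\Big(\max_{i<j}\frac{|s_iG_i-s_jG_j|}{(s_i^2+s_j^2)^{1/2}}\le x\Big)\ge\gamma>0,$$

*then $\bar\Phi(x)\sum_{i<j}\kappa_{ij}\le C_\gamma(1+x)^2$.*

*Proof* Divide the line into consecutive intervals of length $1/(1+x)$, and let $K_k$ be the number of values $\log s_i$ in the $k$th interval. Then

$$\sum_{i<j}\kappa_{ij}\le C\sum_{k,k'}K_kK_{k'}e^{-|k-k'|/(1+x)}\le C(1+x)\sum_kK_k^2.$$

Disjoint pairs are independent, so $\gamma\le\{1-2\bar\Phi(x)\}^{\lfloor K/2\rfloor}$. Hence $K\le C_\gamma/\bar\Phi(x)$, which controls the terms with $K_k=1$.

For $i,j$ in the same interval,

$$\frac{(s_i+s_j)^2}{s_i^2+s_j^2}=1+\frac1{\cosh\log(s_i/s_j)}\ge2-\frac1{2(1+x)^2}=:D.$$

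Put $b=x/\sqrt D$. If $G_i>b$ and $G_j<-b$ for such a pair, the maximum exceeds $x$. Split each interval with $K_k\ge2$ into two sets of at least $K_k/3$ indices. Independence gives

$$\gamma\le\prod_{k:K_k\ge2}\Big[1-\big\{1-e^{-K_k\bar\Phi(b)/3}\big\}^2\Big].$$

Thus each $K_k\bar\Phi(b)$ is at most $C_\gamma$, and then $\sum_{K_k\ge2}K_k^2\bar\Phi(b)^2\le C_\gamma$. Since $2b^2\le x^2+1$, (2) gives $\bar\Phi(b)^2\ge c\bar\Phi(x)/(1+x)$. Therefore $\sum_kK_k^2\le C_\gamma(1+x)/\bar\Phi(x)$. □

**Lemma 7** *Under $(\mathrm C_s)$ let $\zeta=t_i$, and under $(\mathrm C_{ns})$ let $\zeta=S_i$. Uniformly over $i$ and over closed, possibly unbounded, rectangles $\mathcal R$,*

$$|P(\zeta\notin\mathcal R)-P(Z_i\notin\mathcal R)|=o(1)\{P(Z_i\notin\mathcal R)+1/K\}.$$

*The same holds when $\zeta$ consists of two versions of $t_i^*$ (respectively $\tilde S_i^*$) with independent multipliers, and $Z_i$ is replaced by two independent copies.*

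*Proof* Append the negatives of all coordinates, so that the rectangle becomes $\{\zeta\le a\}$ in dimension $d\le4p$. Let $\Upsilon$ be the corresponding vector of truncated sums $\pm Y$ or $\pm Y^*$. Fix $0<\varepsilon<1/2$ and put $h_l=\varepsilon/(1+|a_l|)$.

Let $\mathcal D_l$ be the event that $|\Upsilon_l-a_l|\ge h_l$ and $a_l$ lies between $\Upsilon_l$ and $\zeta_l$. We claim that, for $|a_l|\le\bar y$,

$$P(\mathcal D_l)\le\begin{cases}C_\varepsilon\rho(1+|a_l|)^r\bar\Phi(|a_l|)&\text{for }t,\ t^*,\\ C_\varepsilon\rho(1+|a_l|)^{-r}&\text{for }S,\ \tilde S^*.\end{cases} \tag{8}$$

We drop the index $l$ while proving this.

*The case $t$.* If $\Lambda\le h/4$, then (5) gives $|(S-a\sqrt V)-(Y-a)|<h$, and $\mathcal D$ cannot occur. Thus $\mathcal D$ implies $\Lambda>h/4$ and $\max(|t|,|Y|)\ge|a|$. Apply Lemma 4(ii).

*The case $t^*$.* We always have

$$P^*(\mathcal D)\le P^*(|t^*|\ge|a|)+P^*(|Y^*|\ge|a|)\le4e^{-a^2/2+a^2|U-1|/2}.$$

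By Lemma 4(i), the event $|U-1|>h^2/4$ contributes at most $Ce^{-a^2/2-h^2\sqrt m/8}\le\rho\bar\Phi(|a|)$ for large $n$.

On its complement, put $G=Y^*/\sqrt U$. Then $t^*=G\cos\delta+G'\sin\delta$, where $G,G'$ are conditionally independent standard normal variables and $0\le\delta\le2B$. On $\mathcal D$, the difference $G-a$ has the sign of $Y^*-a$ and absolute value at least $h/2$. Lemma 5 and $\omega(z)\le Cz^r$ give $P^*(\mathcal D)\le C\bar\Phi(|a|)(B/h)^r$. Now use $EB^r\le C\rho$.

*The cases $S$ and $\tilde S^*$.* Put $\Delta=|\zeta-\Upsilon|$. For $S$ we have $\Delta\le B$. For $\tilde S^*$, the variables $\zeta-\Upsilon$ and $\Upsilon$ are conditionally centered normal, with standard deviations at most $2B+|Y|/\sqrt m$ and $\sqrt U$. In both cases Lemma 4(i) gives

$$E[\Delta^r(1+|\Upsilon|)^{2r}]\le C\rho.$$

On $\mathcal D$ we have $\Delta\ge h$ and $1+|a|\le1+|\Upsilon|+\Delta$. Hence $\Delta(1+|\Upsilon|)^2\ge\varepsilon(1+|a|)/4$, and Markov's inequality completes the proof of (8).

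For $y\ge0$,

$$(1+y)^r\bar\Phi(y)\le C\log^{r/2}K\,\Big\{\bar\Phi(y)+\frac1K\Big\},\qquad (1+y)^{-r}\le\frac{CK}{\log^{r/2}K}\Big\{\bar\Phi(y)+\frac1K\Big\}.$$

To check these, split at $y^2=4\log K$ and at $y^2=\log K$, respectively. Under the relevant growth condition, (8) therefore gives

$$P(\mathcal D_l)=o(1/p)\{\bar\Phi(|a_l|)+1/K\}.$$

Taking $a_l=\pm\bar y$ and using Lemma 3 shows that $P(|\zeta|_\infty\ge\bar y)=o(1/K)$. The Gaussian vector has the same property, so we may move all thresholds into $[-\bar y,\bar y]$. Then $\sum_lP(\mathcal D_l)=o(1)\{q(a)+1/K\}$. Outside $\bigcup_l\mathcal D_l$, with $h=(h_l)$,

$$\{\Upsilon\not\le a+h\}\subset\{\zeta\not\le a\}\subset\{\Upsilon\not\le a-h\}.$$

By Lemmas 2 and 3, both outer events have probability $q(a)\{1+O(\varepsilon)+o(1)\}$. Let $\varepsilon\to0$. □

### A.1 Proof of Proposition 1

Since $F_\nu$ is continuous, monotonicity reduces both assertions to convergence at $x=F_\nu^{-1}(\gamma)$ for every fixed $\gamma\in(0,1)$.

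*Step 1: deterministic scales.* Put $(\zeta,\zeta^*)=(S,\tilde S^*)$ for $\nu=ns$ and $(\zeta,\zeta^*)=(t,t^*)$ for $\nu=s$. Given a deterministic $x'$, say that $z_i,z_j$ conflict if one of their contrasts in $M_\nu$ exceeds $x'$. Each set $B_i$ in Lemma 1 is then the complement of a rectangle.

By Lemmas 1 and 7, both $P(M_\nu(\zeta)\le x')$ and $P(M_\nu(\zeta^*)\le x')$ equal $F_\nu(x')+o(1)$. Apply the same argument to two bootstrap versions, counting a conflict in either version. This gives $E\{P^*(M_\nu(\zeta^*)\le x')^2\}=F_\nu(x')^2+o(1)$. Therefore

$$P(M_\nu(\zeta)\le x')-F_\nu(x')\to0,\qquad P^*(M_\nu(\zeta^*)\le x')-F_\nu(x')\xrightarrow{P}0. \tag{9}$$

Since $T_{ns}=M_{ns}(S)$ and $W_{ns}=M_{ns}(\tilde S^*)$, the non-studentized case is proved. From now on $\nu=s$.

*Step 2: centering.* Let $\hat M$ be $M_s$ with $s_{il}\sqrt{V_{il}}$ in place of $s_{il}$. Let $\mathcal G$ be the event that, for all $i,l$,

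$$V_{il}\ge1/2,\qquad \max(|t_{il}|,\ |t^*_{il}|,\ \sqrt{n_i}|\bar e_i|)\le\bar y.$$

Lemma 4 and a union bound give $P(\mathcal G)\to1$. We have $\hat\sigma_{il}^2/n_i=s_{il}^2V_{il}(1-t_{il}^2/n_i)$. Hence, on $\mathcal G$,

$$|T_s-\hat M(t)|+|W_s-\hat M(t^*)|\le C\bar y^2/\sqrt n=o(1/\bar y). \tag{10}$$

*Step 3: random scales.* The Gaussian union bound gives $1+x\le\bar y$ for large $n$. Put $h=\varepsilon/(1+x)$, with $\varepsilon$ small in terms of $\gamma$, and let $x'\in\{x-h,x+h\}$. We show that

$$P\big(\mathcal G,\ \hat M(t)>x',\ M_s(t)\le x'-h\big)+P\big(\mathcal G,\ \hat M(t)\le x',\ M_s(t)>x'+h\big)\to0. \tag{11}$$

The argument uses the law of $t$ only through Lemma 4(ii) and independence between groups, so it also applies to $t^*$.

Fix a coordinate and a pair of groups, labelled so that $\kappa=s_j/s_i\le1$. Put $\tau=(t_i,-t_j)$ and $\Lambda=\max(\Lambda_i,\Lambda_j)$. The contrasts in $M_s$ and $\hat M$ are $|\tau\cdot u_\vartheta|$ and $|\tau\cdot u_{\hat\vartheta}|$, where $\tan\vartheta=\kappa$ and $\tan\hat\vartheta=\kappa(V_j/V_i)^{1/2}$. On $\mathcal G$, (5) gives

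$$|\hat\vartheta-\vartheta|\le4\kappa\Lambda^2.$$

Say that this contrast *crosses* if $\mathcal G$ holds and, for $a=x'$ or $a=-x'$, the point $a$ lies between $\tau\cdot u_\vartheta$ and $\tau\cdot u_{\hat\vartheta}$ while $|\tau\cdot u_\vartheta-a|\ge h$. Each event in (11) forces some contrast to cross. A crossing requires $h\le8\bar y\Lambda^2$, and hence $\Lambda>w_0:=\sqrt\varepsilon/(3\bar y)$.

Let $w=2^kw_0$ with $k\ge0$. A crossing with $w<\Lambda\le2w$ puts $\tau$ in a set of Lemma 5 with $\delta=16\kappa w^2$. It also requires $\Lambda_i>w$ or $\Lambda_j>w$. Consider the first case, the second being the same.

By Lemma 4(ii), the law of $|t_i|$ restricted to $\{|t_i|\le\bar y,\Lambda_i>w\}$ has all its upper tails bounded by $C\rho w^{-r}$ times those of $|N(0,1)|$. The same holds for $|t_j|$ restricted to $\{|t_j|\le\bar y\}$, with factor $C$. The groups are independent, and the covering set in Lemma 5 is monotone. Fubini's theorem therefore bounds the probability of a crossing by

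$$C\rho\bar\Phi(x)\sum_{w=2^kw_0}w^{-r}\omega(16\kappa w^2/h)\le C\rho\bar\Phi(x)(\kappa/h)^{r/2}.$$

The last step holds because the sum of $z^{-r/2}\omega(z)$ over any geometric progression of ratio four is bounded.

For each coordinate, the Gaussian maximum over pairs is at most $x$ with probability at least $\gamma$. We may thus apply Lemma 6, using $\kappa^{r/2}\le\kappa$. Summing over pairs and coordinates bounds the left side of (11) by

$$C_{\varepsilon,\gamma}\,p\rho\,(1+x)^{r/2}\min\{(1+x)^2,\ K^2\bar\Phi(x)\}.$$

If $x^2\le8\log K$, use the first entry of the minimum and $r/2+2\le r$. Otherwise use $K^2\bar\Phi(x)\le e^{-x^2/4}$. In both cases the bound is at most $C_{\varepsilon,\gamma}\,p\rho\log^{r/2}K\to0$. This proves (11).

*Step 4: conclusion.* By (10) and (11), outside an event of probability $o(1)$,

$$\{M_s(t)\le x-2h\}\subset\{T_s\le x\}\subset\{M_s(t)\le x+2h\}.$$

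The same holds for $t^*$ and $W_s$. The conditional probability of the exceptional event tends to zero in probability, by Markov's inequality.

Lemma 2, applied to the signed Gaussian contrasts, gives $F_s(x\pm2h)=\gamma+O(\varepsilon)$. Apply (9) and let $\varepsilon\to0$. □

### A.2 Proof of Theorem 1

Fix a small $\delta>0$. By the second assertion of Proposition 1, with probability tending to one,

$$F_\nu^{-1}(1-\alpha-\delta)\le c_{\nu,\alpha}\le F_\nu^{-1}(1-\alpha+\delta).$$

By the first assertion, the rejection probability is within $\delta+o(1)$ of $\alpha$. Let $\delta\to0$. The sequence of models was arbitrary, so the convergence is uniform. □

### A.3 Proof of Theorem 2

Repeating a coordinate changes neither test, so we may use fewer than $p$ coordinates. We pass to subsequences without further mention. If $(\mathrm C_s)$ fails, then Case 1 or Case 2 below holds for some $c_0>0$. If $(\mathrm C_{ns})$ fails, then Case 3 holds.

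**Case 1: $\nu=s$ and $\log^3K\ge c_0n$.** Use one coordinate and the common sample size $m=\lceil c_0^{-1}\log^3K\rceil$. Let $X$ be a standardized Bernoulli$(1/3)$ variable, so that $|X|\le\sqrt2$ and $EX^3=1/\sqrt2$. Give $\lfloor K/2\rfloor$ groups the law of $X$ and the others the law of $-X$.

We use the following theorem of Wang (2005). For a fixed law with mean zero, variance one and finite fourth moment, the self-normalized sum $t$ of $m$ observations satisfies

$$P(t\ge y)=\bar\Phi(y)\exp\{-y^3EX^3/(3\sqrt m)\}\{1+o(1)\}\qquad\text{for }0\le y=O(m^{1/6}).$$

Define $b$ by $K\bar\Phi(b)=1$. Then $b^3/\sqrt m\to\sqrt{8c_0}$. For fixed $u$ and either sign,

$$\sum_iP\big(\pm t_i\ge\sqrt{b^2+2u}\big)\to\chi e^{-u},\qquad \chi=\cosh(2\sqrt{c_0}/3)>1.$$

Put $M_\pm=\max_i(\pm t_i)$. It follows that the variables $(M_\pm^2-b^2)/2$ converge jointly to $\Gamma_\pm+\log\chi$, where $\Gamma_\pm$ are independent standard Gumbel variables.

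The Cauchy–Schwarz inequality gives $\hat M(t)^2\le M_+^2+M_-^2$. By Hoeffding's inequality, $\max_i|V_i-1|=O_P(b/\sqrt m)=O_P(b^{-2})$. For the two extreme groups, the vector $(M_+,M_-)$ and the direction of projection therefore both have argument $\pi/4+O_P(b^{-2})$. Centering the variances changes $T_s^2$ by $O_P(b^4/m)=o_P(1)$. Hence $T_s^2=M_+^2+M_-^2+o_P(1)$, and

$$T_s^2/2-b^2\Rightarrow\Gamma_++\Gamma_-+2\log\chi.$$

In the bootstrap, the standardized group means are independent standard normal variables given the data. The same argument shows that $W_s^2/2-b^2$ converges conditionally, in probability, to $\Gamma_++\Gamma_-$. Since $\chi>1$, the limiting size exceeds $\alpha$.

The other two cases use a common Gaussian factor with rare jumps, as in the examples of Wu et al. (2026). For a common sample size $m$, let

$$X_{ikl}=G_{ik}+a\sqrt m\,I_{ikl}. \tag{12}$$

All variables on the right are independent, $G_{ik}\sim N(0,1)$, and $I_{ikl}$ equals $\pm1$ with probability $\varpi/2$ each and zero otherwise. Condition (A.1) holds if $\varpi(a\sqrt m)^r\le1$. A superscript $0$ denotes a quantity computed from the scalar data $G_{ik}$ alone.

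**Case 2: $\nu=s$, $\log^3K=o(n)$ and $p\log^{r/2}K\ge c_0n^{r/2-1}$.** Reduce $p$ to $\lceil c_0n^{r/2-1}/\log^{r/2}K\rceil$. Then $\bar y=o(n^{1/6})$ and, since $r\ge4$, $p/\log K\to\infty$. For a small fixed $\theta>0$, use (12) with

$$m=n,\qquad a=\theta/\sqrt{\log K},\qquad \lambda=c_0\theta^{-r},\qquad \varpi=\lambda/(np).$$

Proposition 1 applies to $T_s^0$ and $W_s^0$. Its reference law $F$ is that of the range of $K$ standard normal variables divided by $\sqrt2$. Put

$$\delta=\exp\{-\bar\Phi(6)\lambda/4\},\qquad x=F^{-1}(1-\alpha-2\delta).$$

For small $\theta$ we have $x\le C_\alpha\sqrt{\log K}$ and $a(x+3a)\le1$.

We may assume that $K$ is constant or tends to infinity. In either case $F$, suitably centered and rescaled by $\sqrt{\log K}$, converges to a law with a continuous density that is positive in the interior of its support. Thus, for large $n$,

$$F(x+a)-F(x)\ge c_2\theta, \tag{13}$$

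where $c_2>0$ does not depend on $\theta$.

*The statistic.* Let $k_{il}$ be the number of jumps in group $i$ and coordinate $l$, and put $N_{ij}=\max_l(k_{il}+k_{jl})$. Then $P(N_{ij}\ge k)\le p(2\lambda/p)^k/k!$. With probability tending to one, we have $|G_{ik}|\le\bar y$, $T_s^0\le\bar y$, $N_{ij}\le\bar y^2$ and $\hat\sigma_i^0=1+o(1)$, uniformly in the indices. On this event,

$$-\frac{4ak_{il}\bar y}{\sqrt n}\le\hat\sigma_{il}^2-(\hat\sigma_i^0)^2\le\frac{4ak_{il}\bar y}{\sqrt n}+a^2k_{il}. \tag{14}$$

Consequently every contrast of the pair $i,j$ is at most $T_{ij}^0+aN_{ij}$, where $T_{ij}^0$ is the absolute studentized contrast of the scalar data.

The variable $T_{ij}^0$ is independent of $N_{ij}$. It is $\sqrt{n/(n-1)}$ times the absolute value of a Student variable with $2n-2$ degrees of freedom, so $P(T_{ij}^0>y)\le C\bar\Phi(y)$ for $y\le\bar y$. Lemma 6 with equal scales gives $K^2\bar\Phi(x)=O(\log K)$. By (2),

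$$\begin{aligned}P(T_s>x+2a)&\le P(T_s^0>x+a)+CK^2\bar\Phi(x)\sum_{k\ge2}e^{ak(1+x)}\frac{p(2\lambda/p)^k}{k!}+o(1)\\&=1-F(x+a)+o(1).\end{aligned} \tag{15}$$

*The bootstrap.* Let $(i,j)$ be the ordered pair whose signed contrast equals $W_s^0$. It is independent of the jumps, so $N_{ij}\le1$ with probability tending to one.

Also with probability tending to one, every group has at least $\bar\Phi(6)n$ multipliers at distance five or more from their mean. Hence, with probability at least $1-\delta^2-o(1)$, some jump in group $i$ satisfies $I_{ikl}(e_{ik}-\bar e_i)\ge5$. If in addition $W_s^0>x$, then (14) shows that the bootstrap contrast in that coordinate is at least

$$(x+3a)\{1+a^2+o(a/\bar y)\}^{-1/2}>x+2a.$$

Therefore $P(W_s^0>x,\ W_s\le x+2a)\le\delta^2+o(1)$.

Now $P^*(W_s^0>x)\to\alpha+2\delta$ in probability. Markov's inequality then gives $c_{s,\alpha}\ge x+2a$ with probability at least $1-\delta-o(1)$. By (13) and (15), the size is at most $\alpha+3\delta-c_2\theta+o(1)$. Since $\delta/\theta\to0$ as $\theta\to0$, the size stays below a constant less than $\alpha$ when $\theta$ is small.

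**Case 3: $\nu=ns$ and $pK/\log^{r/2}K\ge c_0n^{r/2-1}$.** Let $m\ge n$ be the largest integer with $c_0m^{r/2-1}\le pK/\log^{r/2}K$. Then $K\le m^r$ for large $n$. For a large fixed $\theta$, use (12) with

$$a=\theta\sqrt{\log K},\qquad \lambda=c_0\theta^{-r},\qquad \varpi=\lambda/(mpK).$$

The total number of jumps is independent of the $G_{ik}$ and is asymptotically Poisson with mean $\lambda$.

Given that there is no jump, the rejection probability tends to $\alpha$. This follows from Theorem 1 for the scalar Gaussian data, with moment order $2r+4$.

Suppose that there is exactly one jump, in group $i$ and coordinate $l$. Then $T_{ns}\le T_{ns}^0+a/\sqrt2$. With probability tending to one, $\hat\sigma_{il}\ge a\sqrt{1-1/m}-2$. A single bootstrap contrast gives $c_{ns,\alpha}\ge z\hat\sigma_{il}/\sqrt2$, where $z=\bar\Phi^{-1}(\alpha/2)>1$ because $\alpha\le0.3$. For large $\theta$, rejection then requires $T_{ns}^0\ge(z-1)a/2$. This has probability at most

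$$K^2\exp\{-(z-1)^2\theta^2(\log K)/8\}\le\alpha/2.$$

The size is therefore at most $\alpha e^{-\lambda}+\alpha\lambda/2+\lambda^2+o(1)$. For large $\theta$, the constant $\lambda$ is small and the limit of this bound is less than $\alpha$. □

## References

Chang, J., Zheng, C., Zhou, W.-X., Zhou, W. (2017). Simulation-based hypothesis testing of high dimensional means under covariance heterogeneity. *Biometrics, 73*, 1300–1310.

Chernozhukov, V., Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics, 41*, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics, 50*, 2562–2586.

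Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Deng, H., Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *The Annals of Statistics, 48*, 3643–3671.

Jing, B.-Y., Shao, Q.-M., Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability, 31*, 2167–2215.

Kock, A. B., Preinerstorfer, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. *Statistics & Probability Letters, 211*, 110149.

Lin, Z., Lopes, M. E., Müller, H.-G. (2023). High-dimensional MANOVA via bootstrapping and its application to functional and sparse count data. *Journal of the American Statistical Association, 118*, 177–191.

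Lopes, M. E., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187. Springer.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 56*, 229–237.

Wang, Q. (2005). Limit theorems for self-normalized large deviation. *Electronic Journal of Probability, 10*, 1260–1285.

Wu, L., Hu, J. (2024). Multi-sample hypothesis testing of high-dimensional mean vectors under covariance heterogeneity. *Annals of the Institute of Statistical Mathematics, 76*, 579–615.

Wu, W., Guo, X., Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
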